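\documentclass[10pt, conference]{IEEEtran}

\usepackage{amsmath, amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par{\it Proof:}}{\hfill$\Box$\par}

\begin{document}

\title{A Short Proof of Convergence\\ for Channel Input Adaptation\\ with Slopes at Most One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a discrete memoryless channel with one bit of feedback per block, Tridenski and Zamir proposed to adapt the codebook distribution $Q(x)$ and a backward channel $\Phi(x\,|\,y)$ by natural type selection. For long blocks their scheme becomes a deterministic recursion. They proved that its update exponent tends to zero if the threshold $T$ is below the capacity $C$, the slopes of the exponent have upper limit less than one, and $Q$ and $\Phi$ stay bounded away from zero on the support of the channel.

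We give a short proof of this theorem by a single telescoping sum. It requires only that $T\leq C$, that $Q$ and $\Phi$ be positive on the support of the channel at some step, and that the slopes be at most one from that step on. Under these conditions the subsequent update exponents are in fact summable.
\end{abstract}

\section{Introduction} \label{Intro}

Suppose that an i.i.d.\ random code of rate $R$ is used over a discrete memoryless channel $P(y\,|\,x)$, and that the channel occasionally changes. After a change, the distribution $Q(x)$ generating the code may be poorly matched to the channel, although the capacity $C$ is still high enough. One would then like to move $Q$ until its mutual information reaches a safe level $T>R$.

Natural type selection does this by adopting the type of a successful codeword as the next generating distribution. The principle is due to Zamir and Rose \cite{ZamirRose01}, who found it in lossy compression. Tridenski and Zamir \cite{TZ18} built on it a scheme for channels, in which an update is triggered by a rare event. Their main theorem says that the exponent of this event tends to zero for $T<C$, under conditions on the slopes and on the positivity of the iterates. The proof in \cite{TZ18} shows that the exponents are monotone, that consecutive iterates have the same subsequential limits, and that the exponent has a dual formula. It then identifies a limit point of positive slope as a fixed point of the Arimoto algorithm \cite{Arimoto76}, and obtains a contradiction from the optimality conditions for the Gallager function.

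A more direct approach to iterations of this kind is to bound the gap at each step by the decrease of a divergence from an optimal distribution. This idea goes back to Arimoto \cite{Arimoto72} and to Csisz\'ar and Tusn\'ady \cite{CT84}. The closest use of it to our setting is by Tridenski, Somekh-Baruch and Zamir \cite{TSZ20}. Their fixed-rate result concerns a different minimization, generalizing that of \cite{TZ20}, where only $Q$ is updated. Their fixed-slope result \cite[Theorem~2]{TSZ20} covers the recursion of \cite{TZ18} with the slope $\rho$ held constant. The divergences that telescope there carry weights depending on $\rho$. In \cite{TZ18} itself, however, the slope changes at every step, and such terms no longer cancel.

In this paper we observe that the changing slope multiplies a {\em non-negative} quantity, so that a slope of at most one can simply be replaced by one. What remains telescopes, and the theorem of \cite{TZ18} follows. The proof needs no monotonicity lemma, limit points, dual formula or Gallager function. It uses only the non-negativity, convexity and chain rule of the divergence.

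Section~\ref{Scheme} recalls the scheme, and Section~\ref{Type} recalls the deterministic recursion and the theorem of \cite{TZ18}. The whole proof is in Section~\ref{Iterations}. Section~\ref{Discussion} comments on the conclusion and on the slope condition.

\section{Adaptation scheme} \label{Scheme}

The alphabets $\cal X$ and $\cal Y$ are finite. We write $Q\circ P$ for the joint distribution $Q(x)P(y\,|\,x)$, and $D(\cdot\,\|\,\cdot)$ for the divergence. A joint distribution $U(x,y)$ has marginals $U(x)$, $U(y)$, conditionals $U(x\,|\,y)$, $U(y\,|\,x)$, and mutual information $I(U)$. Thus $C=\max_Q I(Q\circ P)$. Terms of zero probability are omitted from all averages.

Both terminals know $Q$, and the decoder also keeps a stochastic matrix $\Phi(x\,|\,y)$, which defines the score
\begin{equation} \label{eqScore}
M(U,\Phi) \;\triangleq\; \sum_{x,\,y} U(x,y)\log\frac{\Phi(x\,|\,y)}{U(x)}.
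\end{equation}
After each block, the decoder forms the joint type $r$ of the decoded codeword and the channel output, and reports in one bit whether $M(r,\Phi)\geq T$. If so, $r(x)$ becomes the new $Q$ and $r(x\,|\,y)$ becomes the new $\Phi$. Otherwise both are kept.

\section{Selection of a type} \label{Type}

For long, correctly decoded blocks, the type selected at an update is modeled in \cite{TZ18} by the minimizer in the {\em update exponent}
\begin{equation} \label{eqExponent}
\hat{E}(T,Q,\Phi) \;\triangleq\; \min_{U:\; M(U,\,\Phi)\,\geq\, T} D(U\,\|\,Q\circ P).
\end{equation}
The theorem of \cite{TZ18}, like ours, concerns the resulting deterministic recursion for a fixed channel. A sequence $\{U_l\}_{l\geq 0}$ is a sequence of {\em iterative solutions} if $U_l$ attains
\begin{displaymath}
E_l \;\triangleq\; \hat{E}(T,Q_l,\Phi_l),
\end{displaymath}
and the parameters evolve according to
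\begin{equation} \label{eqUpdate}
Q_{l+1}(x) = U_l(x), \qquad \Phi_{l+1}(x\,|\,y) = U_l(x\,|\,y),
\end{equation}
with $\Phi_{l+1}(\cdot\,|\,y)=\Phi_l(\cdot\,|\,y)$ when $U_l(y)=0$. We say that a solution $U$ of (\ref{eqExponent}) has {\em slope} $\rho\geq 0$ if
\begin{align}
U(x) \;&\propto\; \big[Q(x)K(x)\big]^{\frac{1}{1+\rho}}, \label{eqMarginal} \\
U(y\,|\,x) \;&=\; P(y\,|\,x)\,\Phi^{\rho}(x\,|\,y)\,/\,K(x), \label{eqConditional}
\end{align}
where $K(x)\triangleq\sum_y P(y\,|\,x)\Phi^{\rho}(x\,|\,y)$. Finally, let
\begin{displaymath}
{\cal S} \;\triangleq\; \{(x,y):\; P(y\,|\,x)>0\}.
\end{displaymath}

The statement to be proved is \cite[Theorem~1]{TZ18}: {\em if $\,T<C$, and $\{U_l\}$ are iterative solutions with slopes $\rho_l$, such that}
\begin{equation} \label{eqOriginal}
\begin{gathered}
\limsup_{l\to\infty}\rho_l<1, \qquad \liminf_{l\to\infty}Q_l(x)>0 \quad \forall\, x\in{\cal X}, \\
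\liminf_{l\to\infty}\Phi_l(x\,|\,y)>0 \quad \forall\,(x,y)\in{\cal S},
\end{gathered}
\end{equation}
{\em then $E_l\to 0$.} Note that the form (\ref{eqMarginal})--(\ref{eqConditional}) is one of the hypotheses of that theorem, where it serves to define $\rho_l$. It plays the same role here.

\section{Convergence of iterations} \label{Iterations}

Call a pair $(Q,\Phi)$ {\em positive} if $Q(x)\Phi(x\,|\,y)>0$ on $\cal S$. We first put the usual Lagrange conditions for (\ref{eqExponent}) in a pointwise form. An averaged form of the same computation appears in the proof of \cite[Lemma~3]{TZ18}.

\medskip

\begin{lemma} \label{lemma1}
{\em Let $(Q,\Phi)$ be positive, and let $U$ solve (\ref{eqExponent}) with a finite slope $\rho$. Then $U$ has support $\cal S$, and there is $\lambda\in\{0,\rho\}$ such that for all $(x,y)\in{\cal S}$ the minimum $\hat{E}=\hat{E}(T,Q,\Phi)$ satisfies}
\begin{equation} \label{eqPointwise}
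\hat{E} \;=\; \log\frac{U(x,y)}{Q(x)P(y\,|\,x)} \,+\, \lambda\bigg[T-\log\frac{\Phi(x\,|\,y)}{U(x)}\bigg].
\end{equation}
\end{lemma}

\medskip

\begin{pf}
Raise (\ref{eqMarginal}) to the power $1+\rho$ and multiply by (\ref{eqConditional}):
\begin{equation} \label{eqProduct}
U(x,y)\,U^{\rho}(x) \;\propto\; Q(x)P(y\,|\,x)\,\Phi^{\rho}(x\,|\,y).
\end{equation}
In particular, $U$ has support $\cal S$. If $\hat{E}=0$, then $U=Q\circ P$ and we take $\lambda=0$.

If $\hat{E}>0$, take $\lambda=\rho$. By (\ref{eqProduct}), the RHS of (\ref{eqPointwise}) is constant on $\cal S$. It therefore equals its average under $U$, which is $\hat{E}+\rho\,[T-M(U,\Phi)]$. But $M(U,\Phi)=T$. Otherwise, for small $t>0$, the mixture $(1-t)U+t\,(Q\circ P)$ would be feasible by continuity, and would have divergence at most $(1-t)\hat{E}<\hat{E}$ by convexity.
\end{pf}

\medskip

We can now prove the main result. Conditions (\ref{eqOriginal}) imply its hypotheses for every large enough $m$, so it contains \cite[Theorem~1]{TZ18}.

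\medskip

\begin{thm} \label{thm1}
{\em Let $\,T\leq C$, and let $\{U_l\}$ be iterative solutions of (\ref{eqExponent}) with slopes $\rho_l$. Suppose that, for some $m$, the pair $(Q_m,\Phi_m)$ is positive and $\rho_l\leq 1$ for all $l\geq m$. Then $\sum_{l>m}E_l<\infty$, and in particular $E_l\to 0$.}
\end{thm}

\medskip

\begin{pf}
By Lemma~\ref{lemma1}, (\ref{eqUpdate}) and induction, for all $l\geq m$ the pair $(Q_l,\Phi_l)$ is positive and $U_l$ has support $\cal S$. Since $T\leq C$, we can fix a distribution $V(x,y)=V(x)P(y\,|\,x)$ with $I(V)\geq T$. Write $\mathbb{E}$ for the average over $(x,y)$ under $V$, and for $l\geq m$ put
\begin{displaymath}
a_l \;\triangleq\; \mathbb{E}\log\frac{V(x)}{U_l(x)}, \qquad
d_l \;\triangleq\; \mathbb{E}\log\frac{V(x,y)}{U_l(x,y)}.
\end{displaymath}
These divergences are finite, and $0\leq a_l\leq d_l$ by the chain rule. For $l>m$, with $\lambda_l\in[0,1]$ given by Lemma~\ref{lemma1},
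\begin{align}
E_l \;&\overset{(a)}{=}\; \mathbb{E}\log\frac{U_l(x,y)}{U_{l-1}(x)P(y\,|\,x)} \nonumber \\
&\qquad\qquad +\,\lambda_l\bigg[T-\mathbb{E}\log\frac{U_{l-1}(x\,|\,y)}{U_l(x)}\bigg] \nonumber \\
&\overset{(b)}{\leq}\; (a_{l-1}-d_l)+\lambda_l\bigg[\mathbb{E}\log\frac{V(x\,|\,y)}{U_{l-1}(x\,|\,y)}-a_l\bigg] \nonumber \\
&\overset{(c)}{\leq}\; (a_{l-1}-d_l)+\lambda_l\,(d_{l-1}-a_l) \nonumber \\
&\overset{(d)}{\leq}\; (a_{l-1}-d_l)+(d_{l-1}-a_l) \nonumber \\
&\,=\;\, (a_{l-1}+d_{l-1})-(a_l+d_l), \label{eqTelescope}
\end{align}
where\newline
(a) is the average of (\ref{eqPointwise}) under $V$, with (\ref{eqUpdate}) substituted;\newline
(b) uses $P(y\,|\,x)=\frac{V(x,\,y)}{V(x)}$ and $T\leq I(V)=\mathbb{E}\log\frac{V(x\,|\,y)}{V(x)}$;\newline
(c) holds because, by the chain rule, a conditional divergence is at most the joint one;\newline
(d) holds because $\lambda_l\leq 1$ and $d_{l-1}-a_l\geq 0$. Indeed, otherwise we would have
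\begin{displaymath}
a_{l-1}-d_l \;\leq\; d_{l-1}-a_l \;<\; 0,
\end{displaymath}
and line (c) would give $E_l<0$.

Summing (\ref{eqTelescope}) gives $\sum_{l>m}E_l\leq a_m+d_m<\infty$.
\end{pf}

\section{Discussion} \label{Discussion}

The proof is complete at this point. We add two remarks.

First, under the hypotheses of Theorem~\ref{thm1} the input distributions themselves converge, by the standard argument of \cite{Arimoto72}, \cite{CT84}. Let $V$ be a limit point of $\{U_l\}$. Since $D(U_l\,\|\,Q_{l+1}\circ P)\leq E_l\to 0$, it has the form $V=\overline{Q}\circ P$. Since $I(U_l)\geq M(U_l,\Phi_l)\geq T$, it satisfies $I(V)\geq T$. So this $V$ can be used in (\ref{eqTelescope}). The sequence $a_l+d_l$ is then non-increasing and tends to zero along a subsequence, whence $Q_l\to\overline{Q}$. As $I(\overline{Q}\circ P)\geq T$, the limit supports reliable communication at every rate below $T$. For $T=C$ it achieves capacity, a case announced in the abstract of the conference version \cite{TZ18isit}.

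Second, the bound on the slopes remains an assumption, as it is in \cite{TZ18}, and the constant $1$ cannot be replaced by any larger one. Take ${\cal X}={\cal Y}=\{1,\ldots,5\}$, with $P(y\,|\,x)=1/2$ for $y=x$ and $1/8$ otherwise, so that $C=\log 5-\log 4$. Given $\rho>1$, define the symmetric channel
\begin{displaymath}
W(y\,|\,x)\;\propto\; P(y\,|\,x)^{-\frac{1}{\rho-1}}.
\end{displaymath}
Let $Q$ be uniform, $U=Q\circ W$, $\Phi(x\,|\,y)=U(x\,|\,y)=W(y\,|\,x)$, and $T=I(U)=M(U,\Phi)$. Then (\ref{eqMarginal})--(\ref{eqConditional}) hold, and hence so does (\ref{eqProduct}). The latter says that $U$ is a stationary point, on the probability simplex, of the strictly convex function $D(\cdot\,\|\,Q\circ P)-\rho M(\cdot\,,\Phi)$. As $U$ meets the constraint with equality, it is the unique solution of (\ref{eqExponent}). Thus the positive pair $(Q,\Phi)$ is a fixed point of (\ref{eqUpdate}), with slope $\rho$. Each row of $W$ consists of four equal entries and a smaller positive one, so all its entries are below $1/4$. Consequently $T<\log 5-\log 4=C$ and $W\neq P$, and the update exponent keeps the same positive value forever.

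\end{document}
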